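# How Slow Must the Critic Be? A $\sqrt{1-\gamma}$ Threshold for Fictitious Play in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play in a stochastic game couples two recursions: an actor that averages best responses, and a critic that estimates continuation values. In zero-sum games, convergence to equilibrium has been proved when the ratio of the critic's step-size to the actor's tends to zero. We settle whether this separation is needed. For synchronous play with discount factor $\gamma$, we prove convergence in every game for any constant ratio below $\sqrt{1-\gamma}/(4\gamma)$, at an exponential rate in continuous time. For $\gamma$ close to one, we construct games in which the ratio $83\sqrt{1-\gamma}$ already fails, and games in which equal step-sizes fail. The failure holds on an open set of games and initial conditions, under every tie-breaking rule. The critical ratio is therefore $\Theta(\sqrt{1-\gamma})$.

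## 1 Introduction

Fictitious play (FP) is among the oldest models of learning in games. Each player best responds to the empirical average of the opponent's past play, and in zero-sum matrix games these averages converge to equilibrium (Brown 1951; Robinson 1951). In a stochastic game (Shapley 1953), the matrix game at a state depends on continuation values, which must also be learned. FP then has an actor that updates the strategies and a critic that updates the values.

The relative speed of these recursions determines which dynamic programming method the scheme imitates. For a single agent, Bhatnagar, Borkar and Guin (2023) and Panda and Bhatnagar (2025) study the *critic-actor* ordering, in which the critic is the slower recursion. The critic then performs approximate value iteration. Panda and Bhatnagar bound its error in terms of the actor's error and describe its limit by a differential inclusion (DI).

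For a single agent, the ordering is a design choice, since value iteration and policy iteration both converge. With two opposing players, value iteration still converges, but simultaneous policy iteration can cycle (van der Wal 1978). Accordingly, the convergence theorems for FP in zero-sum stochastic games let the step-size ratio vanish (Leslie, Perkins and Xu 2020; Sayin, Parise and Ozdaglar 2022; Baudin and Laraki 2022). To our knowledge, two questions have remained open. Does FP converge when all quantities are averaged at the same rate? If not, how slow must the critic be?

We answer both by making the critic-actor viewpoint quantitative. The critic is value iteration disturbed by the actor's duality gap, and that gap is driven by the critic's *speed*. The gain around this loop decides convergence.

***Main Contributions:***

(*a*) We prove that every constant ratio $c<\sqrt{1-\gamma}/(4\gamma)$ gives exponential convergence of the best-response DI in every zero-sum stochastic game. A direct contraction argument would require $c$ of order $1-\gamma$.

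(*b*) We deduce that discrete-time FP converges to exact equilibrium under the same condition.

(*c*) For $83\sqrt{1-\gamma}\le c\le c_1/(1-\gamma)$, where $c_1>0$ is an absolute constant, we construct a game in which FP fails robustly. Thus the order $\sqrt{1-\gamma}$ is optimal, and no fixed ratio works for all discount factors.

**Notation:** $\|\cdot\|$ is the maximum norm, $z_+=\max(z,0)$, and $\mathrm{clip}(z)$ is the projection of $z$ onto $[-1,1]$. Differential relations hold almost everywhere.

## 2 Related Work

| Reference | Actor | Critic/actor step-size ratio | Result |
|---|---|---|---|
| Leslie et al. (2020) | Best response | $\to0$ | Convergence |
| Sayin et al. (2022) | Asynchronous FP | $\to0$ | Convergence |
| Baudin and Laraki (2022) | FP, best response | $\to0$ | Convergence |
| This work | FP, best response | Constant $<\sqrt{1-\gamma}/(4\gamma)$ | Convergence |
| This work | FP, best response | Constant in $[83\sqrt{1-\gamma},\,c_1/(1-\gamma)]$ | Non-convergence |

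*Table 1: Results for discounted zero-sum stochastic games.*

The closest works are Leslie, Perkins and Xu (2020), who introduced the dynamics below with a vanishing critic rate, and Baudin and Laraki (2022). The latter allow equal rates in identical-interest games, but need a vanishing ratio for exact equilibrium in zero-sum games.

Slow critics also appear in decentralized Q-learning (Sayin et al. 2021), optimistic gradient methods (Wei et al. 2021) and the three-timescale dynamics of Donmez, Arslantas and Sayin (2026). Chen et al. (2023) freeze the values during an inner loop. Cen et al. (2023) use constant rates for an entropy-regularized optimistic method, with a ratio proportional to the regularization. Several of these works allow weaker feedback than we do.

Our gap inequality is the Lyapunov computation of Harris (1998) and Hofbauer and Sorin (2006), applied to moving payoffs as in Leslie et al. (2020). Our bound on the critic's speed adapts the recursive estimates for Krasnosel'skii–Mann iterations of Baillon and Bruck (1996) and Cominetti, Soto and Vaisman (2014). Bravo, Cominetti and Pavez-Signé (2019) extended those estimates to inexact iterations. In the counterexample, a random bid makes truthful pricing strictly optimal, a device due to Becker, DeGroot and Marschak (1964).

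## 3 The Framework and Algorithm

### 3.1 Zero-Sum Stochastic Games

A game has a finite state space $S$, finite action sets, rewards $r(s,i,j)$ paid by player 2 to player 1, transition probabilities $P(s'|s,i,j)$ and a discount factor $\gamma\in(0,1)$. For $v\in\mathbb R^S$, the stage game at $s$ is the matrix
$$Q_s(v)[i,j]=r(s,i,j)+\gamma\sum_{s'}P(s'|s,i,j)\,v_{s'}.$$
The Shapley operator $(Tv)_s=\operatorname{val}Q_s(v)$ is a $\gamma$-contraction, and its fixed point $v^*$ is the value of the game. A stationary pair $(x,y)$ is an *equilibrium* if $(x_s,y_s)$ is a saddle point of $Q_s(v^*)$ for every $s$.

Given $(x,y,v)$, define the stage payoff and the duality gap by
$$f_s=x_s^\top Q_s(v)y_s,\qquad w_s=\max_i\,(Q_s(v)y_s)_i-\min_j\,(x_s^\top Q_s(v))_j .$$
Both $f_s$ and $(Tv)_s$ lie between this minimum and this maximum. Hence
$$\|f-Tv\|\le\|w\|.\tag{1}$$

### 3.2 Fictitious Play with a Constant Step-Size Ratio

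> **Algorithm 1**
>
> **Input:** initial point $(x_0,y_0,v_0)$, step-sizes $\alpha_k$, ratio $c>0$.
>
> For $k=0,1,2,\dots$ and every state $s$:
> 1. In $Q_s(v_k)$, choose a best response $a_{k,s}$ to $y_{k,s}$ and a best response $b_{k,s}$ to $x_{k,s}$.
> 2. Actor: set $x_{k+1,s}=x_{k,s}+\alpha_k(a_{k,s}-x_{k,s})$ and $y_{k+1,s}=y_{k,s}+\alpha_k(b_{k,s}-y_{k,s})$.
> 3. Critic: set $v_{k+1,s}=v_{k,s}+c\,\alpha_k\big(x_{k,s}^\top Q_s(v_k)y_{k,s}-v_{k,s}\big)$.

**Assumption 3.1.** The step-sizes satisfy $0<\alpha_k<1$, $c\alpha_k\le1$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

The standard example is $\alpha_k=1/(k+k_0)$, which is empirical averaging with a prior weight on the initial beliefs. The associated DI is
$$\dot x_s=a_s-x_s,\qquad \dot y_s=b_s-y_s,\qquad \dot v=c\,(f-v),\tag{2}$$
where $a_s(t)$ and $b_s(t)$ are mixed best responses in $Q_s(v(t))$. In both Algorithm 1 and (2), $\|v\|$ never exceeds the larger of its initial value and $\|r\|/(1-\gamma)$. In particular, solutions of (2) are Lipschitz.

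## 4 Finite-Time Analysis

We bound the two halves of the loop separately. The proofs are in Appendix A.1.

**Lemma 1 (Actor error).** *Along every solution of (2), $\dot w_s\le-w_s+2\gamma\|\dot v\|$.*

**Lemma 2 (Speed of disturbed value iteration).** *Let $0\le\nu<1-\gamma$. Let $v:(-\infty,\tau_1]\to\mathbb R^S$ be bounded and Lipschitz, with $v'=Tv-v+d$ and $\|d(\tau)\|\le We^{-\nu\tau}$. Then*
$$\|v(\tau)-v^*\|\le\frac{We^{-\nu\tau}}{1-\gamma-\nu},\qquad \|v'(\tau)\|\le\frac{2\sqrt{1-\gamma}\;We^{-\nu\tau}}{1-\gamma-\nu}.$$

For $\nu=0$, Lemma 2 allows a disturbance of size $W$ to displace the critic by $W/(1-\gamma)$, but limits its speed to $2W/\sqrt{1-\gamma}$. Only the speed enters Lemma 1.

**Theorem 4.1 (Convergence of actor and critic).** *Let $0<\lambda<\min\{1,c(1-\gamma)\}$, and suppose that*
$$q:=\frac{4\gamma c^2\sqrt{1-\gamma}}{(c(1-\gamma)-\lambda)(1-\lambda)}<1 .$$
*Put $E_0=\max\{\|w(0)\|,\|Tv(0)-v(0)\|\}$. Then every solution of (2) satisfies*
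$$\|w(t)\|\le\frac{E_0e^{-\lambda t}}{1-q},\qquad \|v(t)-v^*\|\le\frac{c\,E_0e^{-\lambda t}}{(1-q)(c(1-\gamma)-\lambda)} .$$
*Such a $\lambda$ exists whenever $c<\sqrt{1-\gamma}/(4\gamma)$.*

*Proof.* See Appendix A.1. ∎

For instance, $c=\sqrt{1-\gamma}/16$ and $\lambda=(1-\gamma)^{3/2}/32$ give $q<3/5$, and so $\|v(t)-v^*\|\le5E_0e^{-\lambda t}/(1-\gamma)$.

## 5 Asymptotic Convergence Analysis

**Theorem 5.1 (Convergence of FP).** *Suppose that Assumption 3.1 holds and $c<\sqrt{1-\gamma}/(4\gamma)$. In every game, from every initial point and under every tie-breaking rule, $v_k\to v^*$ and $(x_k,y_k)$ converges to the set of equilibria.*

*Proof.* See Appendix A.2.1. ∎

**Theorem 5.2 (Non-convergence of FP).** *There is an absolute constant $c_1>0$ with the following property. Let*
$$83\sqrt{1-\gamma}\le c\le \frac{c_1}{1-\gamma}.$$
*Then there are a game $\Gamma$ with discount factor $\gamma$ and rewards in $[-10,10]$, a point $(x^\circ,y^\circ,v^\circ)$ and a number $\epsilon_0>0$ such that the following holds. Take any game whose rewards and transition probabilities are within $\epsilon_0$ of those of $\Gamma$, and any initial point within $\epsilon_0$ of $(x^\circ,y^\circ,v^\circ)$. Then:*

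*(i) every solution of (2) has $\|v(t)-v^*\|\ge1/10$ for all $t\ge0$;*

*(ii) if Assumption 3.1 holds and $\sup_k\alpha_k\le\epsilon_0$, then Algorithm 1 has $\|v_k-v^*\|\ge1/10$ for all $k$, under every tie-breaking rule.*

*In both cases, the strategies fail to converge to the set of equilibria.*

*Proof sketch.* We first build a matrix game that differentiates its input. A buyer and a seller trade an object of common value $u(t)$. The seller's best response is to ask $u(t)$, so the seller's average strategy lags when $u$ rises. The buyer exploits this lag and earns about $\frac{3}{4e}\dot u$. A mirrored copy handles falling $u$.

We then place $N$ states on a ring and put $\omega=2\pi/N$, taking $\omega^2$ of order $1-\gamma$ at the threshold. Value iteration on the ring carries a travelling wave of frequency $\omega$, damped at a rate of order $\omega^2$. At each state, the markets differentiate the value a quarter of the way around the ring. This pushes in phase with the wave, with strength of order $c\,\omega$. The push overcomes the damping once $c$ is a large enough multiple of $\omega$, and a weak saturating term keeps the amplitude bounded. Appendices A.2.2–A.2.4 give the full proof. ∎

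Let $c^*(\gamma)$ be the infimum of the ratios for which Algorithm 1, under Assumption 3.1, can fail to converge in some game with discount factor $\gamma$.

**Corollary 5.3.** *For all $\gamma$ sufficiently close to one,*
$$\tfrac14\sqrt{1-\gamma}\le c^*(\gamma)\le83\sqrt{1-\gamma}.$$
*Moreover, each fixed ratio $c>0$, including $c=1$, fails in some game for every $\gamma$ sufficiently close to one.*

*Proof.* Theorem 5.1 gives the lower bound. For $\gamma$ close to one, the interval in Theorem 5.2 is nonempty and contains any given $c>0$. ∎

## 6 Future Work

We have determined the order of $c^*(\gamma)$ but not its constant, and we have not treated ratios above $c_1/(1-\gamma)$. The counterexample has $N+1$ states and $\mathcal O(N^4)$ actions, so games with few actions may have a larger threshold. Our results concern synchronous updates with a common critic. The thresholds for updates along one trajectory, and for players who hold different critics, remain to be found.

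## A Appendix

Part A.1 proves the results of Section 4, and Part A.2 proves those of Section 5.

### A.1 Finite-Time Analysis

#### Proof of Lemma 1

Fix a state and drop its subscript. Let $U=\max_i(Qy)_i$ and $V=\min_j(x^\top Q)_j$, which are Lipschitz in time. Take $t>0$ at which (2) holds and $U,V$ are differentiable.

The function $t'\mapsto U(t')-a(t)^\top Q(t')y(t')$ is nonnegative and vanishes at $t$, so its derivative there is zero. The same reasoning applies to $V$. Therefore
$$\dot U=a^\top\dot Qy+a^\top Qb-U,\qquad \dot V=x^\top\dot Qb+a^\top Qb-V .$$
Subtracting gives $\dot w=-w+a^\top\dot Qy-x^\top\dot Qb$. Every entry of $\dot Q$ is at most $\gamma\|\dot v\|$ in absolute value. ∎

#### Proof of Lemma 2

Put $f=Tv+d$. Since $v'=f-v$ and $v$ is bounded,
$$v(\tau)=\int_0^\infty e^{-\sigma'}f(\tau-\sigma')\,d\sigma'.\tag{3}$$
Hence the finite number $D=\sup_\tau e^{\nu\tau}\|v(\tau)-v^*\|$ satisfies $D\le(\gamma D+W)/(1-\nu)$. This is the first bound.

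For the second bound, define the bounded measurable function
$$m(h)=\sup_{\tau\le\tau_1-h}e^{\nu\tau}\|v(\tau+h)-v(\tau)\|,\qquad h\ge0 .$$
Solving $v'=f-v$ on $[\tau,\tau+h]$ and inserting (3) gives
$$v(\tau+h)-v(\tau)=\int_0^h e^{\sigma-h}\int_0^\infty e^{-\sigma'}\big[f(\tau+\sigma)-f(\tau-\sigma')\big]\,d\sigma'\,d\sigma .$$
The bracket has norm at most $e^{-\nu(\tau-\sigma')}\big(\gamma m(\sigma+\sigma')+2W\big)$. Thus $m\le\mathcal Km$, where
$$(\mathcal Km)(h)=\int_0^h e^{\sigma-h}\int_0^\infty e^{-(1-\nu)\sigma'}\big(\gamma m(\sigma+\sigma')+2W\big)\,d\sigma'\,d\sigma .$$
The map $\mathcal K$ is monotone, and it is a $\gamma/(1-\nu)$-contraction on bounded measurable functions. Iterating $m\le\mathcal Km$ shows that $m$ is at most the fixed point of $\mathcal K$.

To find the fixed point, let $A=2W/(1-\gamma-\nu)$ and choose $b\in(0,\sqrt{1-\gamma}\,]$ with
$$(1-b)(1-\nu+b)=\gamma .$$
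Such a $b$ exists because the left side exceeds $\gamma$ at $b=0$ and is at most $\gamma$ at $b=\sqrt{1-\gamma}$. For $\bar m(h)=A(1-e^{-bh})$,
$$(\mathcal K\bar m)'+\mathcal K\bar m=\frac{\gamma A+2W}{1-\nu}-\frac{\gamma Ae^{-bh}}{1-\nu+b}=A-A(1-b)e^{-bh}=\bar m'+\bar m .$$
Both functions vanish at $0$, so $\mathcal K\bar m=\bar m$. Hence $m(h)\le Abh$. Dividing by $h$ and letting $h\downarrow0$ gives the second bound. ∎

#### Proof of Theorem 4.1

Fix $t_1>0$, and let $W=\max\{E_0,\sup_{0\le t\le t_1}e^{\lambda t}\|w(t)\|\}$. Extend $v$ to negative times by the constant $v(0)$.

In the time $\tau=ct$ we have $v'=Tv-v+d$, where $d=v(0)-Tv(0)$ for $\tau<0$ and $d=f-Tv$ for $\tau\ge0$. By (1), Lemma 2 applies with $\nu=\lambda/c$, so
$$\|\dot v(t)\|\le\frac{2c^2\sqrt{1-\gamma}}{c(1-\gamma)-\lambda}\,We^{-\lambda t}\qquad(t\le t_1).$$
Integrating Lemma 1 gives $e^{\lambda t}\|w(t)\|\le E_0+qW$. Therefore $W\le E_0/(1-q)$ for every $t_1$. The bound on $v-v^*$ is the first bound of Lemma 2. Finally, $q\to4\gamma c/\sqrt{1-\gamma}$ as $\lambda\downarrow0$. ∎

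### A.2 Asymptotic Analysis

#### A.2.1 Proof of Theorem 5.1

We use the following result of Benaïm, Hofbauer and Sorin (2005, Proposition 1.3, Lemma 3.5 and Theorem 3.6). Let $F$ be a set-valued map on a Euclidean space with closed graph, nonempty compact convex values and linear growth. Suppose that a bounded sequence satisfies $z_{k+1}\in z_k+\alpha_kF(z_k)$, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then its set $\mathcal L$ of limit points is compact and invariant: through each point of $\mathcal L$ passes a solution of $\dot z\in F(z)$ that is defined on $\mathbb R$ and stays in $\mathcal L$.

The right side of (2) satisfies these hypotheses once it is extended by projecting $x$ and $y$ onto the simplices. So for every $t>0$, each point of $\mathcal L$ is reached at time $t$ by a solution started in $\mathcal L$. Since $E_0$ is bounded on $\mathcal L$, Theorem 4.1 with $t\to\infty$ gives $w=0$ and $v=v^*$ throughout $\mathcal L$. ∎

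#### A.2.2 A Matrix Game that Differentiates its Input

Let $\kappa=3/(4e)$. An *$\epsilon$-best response* is a mixed action whose payoff is within $\epsilon$ of the best possible.

**Lemma 3.** *For each $\xi\in(0,1)$ there are $K\ge1$ and $\delta>0$ with the following property. For every $R\ge1$ there exist $\epsilon>0$ and a matrix family $M(u)=M^0+uM^1$, with entries of $M^1$ in $[0,1]$ and entries of $M^0$ in $[-R-2,R+2]$. For every $u_0\in[-R,R]$ there is also a pure action pair such that the following holds.*

*Let $u:[0,t]\to[-R,R]$ be 1-Lipschitz with $|u(0)-u_0|\le\epsilon$. Let $(x,y)$ start within $\epsilon$ of that pair and follow $\dot x=a-x$, $\dot y=b-y$, where $a,b$ are $\epsilon$-best responses in the current game $M(u)$. Put $\Phi(t)=x(t)^\top M(u(t))y(t)$. Then:*

*(i) $|\Phi(t)|\le3$;*

*(ii) if $t\ge2K$, $|\sigma|\le1$ and $|\dot u-\sigma|\le\delta$ on $[t-2K,t]$, then $|\Phi(t)-\kappa\sigma_+|\le\xi$.*

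*Proof.* **Parameters.** Put $\varphi=\xi/5$. Choose $0<\rho\le\varphi/10$ so small that
$$z>0,\quad ze^{-z}\ge e^{-1}-\rho/\varphi\quad\Longrightarrow\quad|z-1|\le\varphi.\tag{4}$$
Choose $K\ge1$ with $(K+4)e^{-K}\le\rho/2$. Set $\Delta=\rho/100$, $\delta=\Delta/K$ and $\eta=\rho/(100R)$. Let $\Theta$ be the set of multiples of $\Delta$ in $[-R-1,R+1]$.

**The game.** The column player (the seller) chooses a reserve price $\theta'\in\Theta$. The row player (the buyer) either abstains, written $\varnothing$, or pays the fee $\varphi$ and bids some $\theta\in\Theta$. Define
$$B_u[\varnothing,\theta']=0,\qquad B_u[\theta,\theta']=(u-\theta)\mathbf 1\{\theta\ge\theta'\}-\varphi,$$
$$M(u)[\,\cdot\,,\theta']=(1-\eta)B_u[\,\cdot\,,\theta']+\frac\eta{|\Theta|}\sum_{\theta\in\Theta}(u-\theta)\mathbf 1\{\theta\ge\theta'\}.$$
The bounds on $M^0$ and $M^1$ hold. Also $|u-\theta|\le3R$, and $|M(u)-B_u|\le\rho/10$ entrywise.

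**Good actions.** For negative times, put $u=u(0)$, $a=x(0)$ and $b=y(0)$. Then $x(t')=\int_0^\infty e^{-s}a(t'-s)\,ds$, and similarly for $y$. The initial pair is $\varnothing$ together with the grid point nearest to $u_0$.

Call a reserve price *good* at time $t'$ if it is within $2\Delta$ of $u(t')$. Call a buyer's action *good* at $t'\ge0$ if it is a $\rho$-best response to $y(t')$ in $B_{u(t')}$. At negative times, only $\varnothing$ is good for the buyer.

Against any $x$, the seller minimizes $\sum_{\theta\ge\theta'}\chi_\theta(u-\theta)$, with weights $\chi_\theta\ge\eta/|\Theta|$. The smallest grid point that is at least $u$ is optimal, and a price that is not good loses at least $\eta\Delta/|\Theta|$. A buyer's action that is not good loses at least $\rho/2$ in $M(u)$. So for small $\epsilon$, each of $a$ and $b$ always puts mass at most $\eta$ on actions that are not good.

**Proof of (i).** The payoff in $B_{u(t')}$ of a bid $\theta$ against $y(t')$ is $G_{t'}(\theta)-\varphi$, where
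$$G_{t'}(\theta)=z\Pr_{\theta'\sim y(t')}\big(u(t')-\theta'\ge z\big),\qquad z=u(t')-\theta .$$
A good price played $s$ time units earlier satisfies $|u(t')-\theta'|\le s+2\Delta$. Hence
$$G_{t'}(\theta)\le\mathbb E\,(u(t')-\theta')_+\le1+2\Delta+3R\eta\le2 .$$
A bid that is good at time $t-s$ has $G_{t-s}(\theta)\ge\varphi-\rho>0$. Thus $\theta<u(t-s)$, which gives $G_t(\theta)\ge-s$.

So an action that was good at $t-s$ earns between $-s-\varphi$ and $2$ in $B_{u(t)}$ against $y(t)$. Averaging over $s$ proves (i).

**The payoff of a bid.** Now assume the hypotheses of (ii). Let $X$ be exponential with mean one, and put $g(z)=z\Pr(\sigma X\ge z)$. We claim that
$$|G_{t'}(\theta)-g(u(t')-\theta)|\le\rho\qquad\text{for all }t'\in[t-K,t],\ \theta\in\Theta.\tag{5}$$
Compare the events $\{u(t')-\theta'\ge z\}$ and $\{\sigma s\ge z\}$ for a price $\theta'$ played at time $t'-s$. There are three contributions.

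- Prices that are not good contribute at most $3R\eta$.
- For good prices with $s>K$, the events differ only if $|z|\le s+1$. These contribute at most $(K+2)e^{-K}$.
- For good prices with $s\le K$, we have $|u(t')-\theta'-\sigma s|\le3\Delta$. These contribute at most $|z|\Pr(|\sigma X-z|\le3\Delta)$.

The last quantity is at most $6\Delta$. This is clear if $|z|\le6\Delta$ or $\sigma=0$. Otherwise it is at most $6\Delta\frac{|z|}{|\sigma|}e^{-|z|/(2|\sigma|)}\le6\Delta$. The three contributions sum to less than $\rho$, which proves (5).

**Proof of (ii).** Take a buyer's action that is good at $t-s$, where $s\le K$. We show that its payoff in $B_{u(t)}$ against $y(t)$ is within $4\varphi$ of the target
$$\sigma_+(1+s)e^{-1-s}.$$
If the action is a bid $\theta$, put $z=u(t-s)-\theta$. By (5), $g(z)\ge\varphi-2\rho>0$, so $z>0$.

If $\sigma\le0$, then $g\le0$ everywhere. The action must be $\varnothing$, and the claim holds.

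Let $\sigma>0$. Then $g(z)=ze^{-z_+/\sigma}$ is 1-Lipschitz, with maximum $\sigma/e$ at $z=\sigma$. By (5), the payoff of the bid at time $t$ is within $\varphi+2\rho$ of $g(z+\sigma s)$.

- Suppose $\sigma\le4\varphi$. Then $g(z+\sigma s)$, the target and the payoff of $\varnothing$ all lie in $[0,2\varphi]$, so the claim holds.
- Suppose $\sigma>4\varphi$. At time $t-s$, some bid earns at least $\sigma/e-\Delta-\rho-\varphi>\rho$. So $\varnothing$ is not good, and a good bid has $g(z)\ge\sigma/e-4\rho$. By (4), $|z-\sigma|\le\varphi$. The claim follows because $g(\sigma+\sigma s)$ equals the target.

Finally, $\int_0^\infty e^{-s}(1+s)e^{-1-s}\,ds=\kappa$. Lags $s>K$ add an error of at most $(K+4)e^{-K}$. Actions that are not good add at most $5R\eta$, and replacing $B_u$ by $M(u)$ adds at most $\rho/10$. The total error is at most $4\varphi+\rho\le\xi$. ∎

#### A.2.3 Construction of the Game

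**Absolute constants.** For an integer $\ell$, write $\langle\ell\rangle=\max(1,|\ell|)$. Define
$$\Psi(h)=\Big(\sum_{\ell\in\mathbb Z}\langle\ell\rangle^2e^{-2\langle\ell\rangle^2h/25}\Big)^{1/2},\qquad C_\Psi=\int_0^\infty\Psi(h)\,dh .$$
The function $\Psi$ is decreasing, is $\mathcal O(h^{-3/4})$ near zero and decays exponentially. Hence $C_\Psi<\infty$. Put
$$\mu=\min\{1/100,\ 1/(16C_\Psi)\},\qquad \xi=\mu^2/264,$$
and take $K,\delta$ from Lemma 3. From now on, $\mathcal O(\cdot)$ hides only absolute constants.

**Parameters.** Choose a multiple $N$ of $4$ such that $\omega=2\pi/N$ satisfies
$$(\kappa c(1-\gamma))^{1/3}\le\omega\le2(\kappa c(1-\gamma))^{1/3}.\tag{6}$$
If $c_1$ is small enough, this is possible and $\omega$ is below any prescribed absolute constant. We use this freely. Set
$$p=\mu\omega^2,\quad \bar\gamma=1-\frac{\omega^2+3p}2,\quad L=66\omega^2,\quad c_0=\frac{4\omega}\kappa,\quad\zeta=\frac{c_0}c .$$
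Since $83>\sqrt{512}/\kappa$, the hypothesis $c\ge83\sqrt{1-\gamma}$ and (6) give $\zeta\le1$. Let $M$ be the family of Lemma 3 with $R=4/L$.

**States and actions.** The states are $n\in\mathbb Z_N$ and an absorbing state $\bot$ with zero reward. At state $n$, put
$$u_n=\frac{v_{n+N/4}-v_{n-1}}{4L}.$$
Player 1 chooses a buyer's action $i^+$, a seller's action $i^-$ and a bit $i^0$. Player 2 chooses a seller's action $j^+$, a buyer's action $j^-$ and a bit $j^0$. Define
$$\begin{aligned}H_n(v)[i,j]={}&\bar\gamma v_{n-1}+L\,M(u_n)[i^+,j^+]-L\,M(-u_n)[j^-,i^-]\\&+p\big(i^0v_n-(1-i^0)\big)+p\big(j^0v_n+(1-j^0)\big).\end{aligned}$$

**Rewards and transitions.** Each entry of $H_n$ is affine in $v$. The two markets together move a weight in $[0,1/2]$ from $v_{n-1}$ to $v_{n+N/4}$. So all coefficients are nonnegative, and they sum to at most $\bar\gamma+2p\le1-\omega^2/4$.

By (6), the coefficients of $(1-\zeta)v_n+\zeta H_n(v)[i,j]$ are nonnegative and sum to at most $1-\zeta\omega^2/4\le\gamma$. Divide them by $\gamma$ to obtain the transition probabilities, and send the remaining probability to $\bot$. The constant term is the reward. Its absolute value is at most $2L(R+2)+2p\le10$. This defines $\Gamma$, and
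$$Q_n(v)=(1-\zeta)v_n+\zeta H_n(v)\qquad\text{when }v_\bot=0.\tag{7}$$
The game is invariant under rotation of the ring, so $v^*_n$ does not depend on $n$.

**Initial point.** Put $v^\circ_n=\frac12\cos(\omega n)$ and $v^\circ_\bot=0$. In $(x^\circ,y^\circ)$, both bits equal $1$, and each market starts at the pair given by Lemma 3 for its initial input. The strategies at $\bot$ are arbitrary.

The analysis uses the quantities
$$D_\ell=1-\omega(\mathrm i^\ell-e^{-\mathrm i\ell\omega}),\qquad \lambda_\ell=\frac{\bar\gamma e^{-\mathrm i\ell\omega}-1+p}{D_\ell},\qquad -N/2<\ell\le N/2 .$$

**Lemma 4.** *We have $\operatorname{Re}\lambda_{\pm1}=-p/2+\mathcal O(\omega^3)$. For $\ell\ne\pm1$, we have $\operatorname{Re}\lambda_\ell\le-\langle\ell\rangle^2\omega^2/25$.*

*Proof.* For $\ell=1$,
$$\lambda_1=\big(-\mathrm i\omega-\omega^2-p/2+\mathcal O(\omega^3)\big)\big(1+\omega(\mathrm i-1)+\mathcal O(\omega^2)\big).$$
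Its real part is $-p/2+\mathcal O(\omega^3)$, and $\lambda_{-1}$ is its conjugate. Also $\lambda_0=-(\omega^2+p)/2$.

For $|\ell|\ge2$, put $z=e^{-\mathrm i\ell\omega}-1$. Then $\operatorname{Re}z=-|z|^2/2$, $|z|\ge1.9\,\omega$ and $|z|\ge2|\ell|\omega/\pi$. Expanding,
$$\lambda_\ell=z-\frac{\omega^2+p}2+\omega z(\mathrm i^\ell-1)+\mathcal O(\omega|z|^2).$$
Since $\operatorname{Re}\big(z(\mathrm i^\ell-1)\big)\le|z|+|z|^2/2$, we obtain
$$\operatorname{Re}\lambda_\ell\le-\frac{(|z|-\omega)^2}2+\mathcal O(\omega|z|^2)\le-\frac{|z|^2}{10}\le-\frac{\ell^2\omega^2}{25}.\qquad∎$$

#### A.2.4 Persistence of the Oscillation

Call a Lipschitz path $(x,y,v)$ an *$\epsilon$-solution* if $\dot x=a-x$ and $\dot y=b-y$ for $\epsilon$-best responses $a_s,b_s$ in $Q_s(v)$, and if $\|\dot v-c(f-v)\|\le\epsilon$. For a vector $v$ on the ring, write
$$\hat v_\ell=\frac1N\sum_nv_ne^{-\mathrm i\ell\omega n}.$$

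**Proposition A.1.** *For sufficiently small $\epsilon>0$, every $\epsilon$-solution in $\Gamma$ that starts within $\epsilon$ of $(x^\circ,y^\circ,v^\circ)$ satisfies $|\hat v_1(t)|\ge1/8$ for all $t\ge0$.*

*Proof.* We choose $\epsilon$ after all other parameters, so errors that vanish with $\epsilon$ may be taken smaller than $\omega^4$. One such error is $v_\bot$, since $|v_\bot|\le\epsilon\max\{1,1/(c(1-\gamma))\}$.

The payoff $H_n$ is a sum over four components of the actions, so each player's regret is a sum of nonnegative component regrets. The marginal actions are therefore approximate best responses in every component, with errors that vanish with $\epsilon$. Let $\Phi_n^\pm$ be the buyer's payoff in $M(\pm u_n)$ under the current marginal strategies.

Primes denote derivatives in the time $\tau=c_0t$. By (7),
$$v_n'=x_n^\top H_n(v)y_n-v_n+\mathcal O(\omega^4).\tag{8}$$
Consider the bounds
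$$|v_n|\le8,\qquad|v_n-v_{n-1}|\le8\omega,\qquad|\Phi_n^\pm|\le4\qquad(n\in\mathbb Z_N).\tag{9}$$
They hold strictly at $t=0$. Suppose that they hold on $[0,t_1]$. Steps 1 and 2 show that they then hold strictly on $[0,t_1]$. By continuity, they hold for all time.

**Step 1: a closed equation for the critic.** By (8) and (9),
$$v_n'=v_{n-1}-v_n+\mathcal O(\omega^2).\tag{10}$$
Thus $|v_n'|\le9\omega$, and
$$|\dot u_n|\le\frac{18\omega c_0}{4L}=\frac{18}{66\kappa}<1 .$$
Lemma 3(i) now gives $|\Phi_n^\pm|\le3$.

An interval of length $2K$ in $t$ has length $\tau_0:=2Kc_0=\mathcal O(\omega)$ in $\tau$. By (10), each $v_n'$ varies by $\mathcal O(\omega^2)$ on such an interval. Hence $\dot u_n$ varies by $\mathcal O(\omega)\le\delta$. For $t\ge2K$, apply Lemma 3(ii) to the two markets with $\sigma=\pm\dot u_n(t)$. This gives
$$\big|L(\Phi_n^+-\Phi_n^-)-\kappa L\dot u_n\big|\le2\xi L=\frac{\mu p}2,\qquad \kappa L\dot u_n=\omega\,(v'_{n+N/4}-v'_{n-1}).$$

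Next consider the two bits. Their marginals are exponential averages of past approximate best responses, and their initial values are optimal. An action that was optimal $s$ time units ago now loses at most $p|v_n(t)-v_n(t-s)|\le9p\,\omega c_0s$. Up to $\mathcal O(\omega^4)$, the bits therefore contribute
$$p\max(v_n,-1)+p\min(v_n,1)=pv_n+p\,\mathrm{clip}(v_n).$$

Substituting into (8) yields
$$v_n'-\omega(v'_{n+N/4}-v'_{n-1})=\bar\gamma v_{n-1}-(1-p)v_n+F_n,\qquad F_n=p\,\mathrm{clip}(v_n)+d_n .$$
Here $\|d\|\le\mu p$ for $\tau\ge\tau_0$, and $\|d\|=\mathcal O(\omega^2)$ for $\tau<\tau_0$. In Fourier coordinates,
$$\hat v_\ell'=\lambda_\ell\hat v_\ell+\hat F_\ell/D_\ell,\qquad|D_\ell-1|\le2\omega.\tag{11}$$

**Step 2: upper bounds.** Let $Z=\sum_{\ell\ne\pm1}\langle\ell\rangle|\hat v_\ell|$, so that $Z(0)\le\omega^4$. Parseval's identity gives $\sum_\ell|\hat F_\ell|^2\le\|F\|^2$. Solve (11), and then apply Lemma 4 and the Cauchy–Schwarz inequality:
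$$Z(\tau)\le Z(0)+2\int_0^\tau\Psi\big(\omega^2(\tau-\tau')\big)\,\|F(\tau')\|\,d\tau' .$$
We have $\|F\|\le2\mu\omega^2$ after $\tau_0$, and $\|F\|=\mathcal O(\omega^2)$ before it. Since $\Psi$ is decreasing and integrable, for small $\omega$,
$$Z(\tau)\le\omega^4+4\mu C_\Psi+\mathcal O(1)\int_0^{\omega^2\tau_0}\Psi(h)\,dh\le\frac12.\tag{12}$$

On $[0,\tau_0]$, the bound $|v_n'|\le9\omega$ gives $|\hat v_1|=1/4+\mathcal O(\omega^2)$. After $\tau_0$, (11) and Lemma 4 give
$$|\hat v_1|'\le-\big(p/2-\mathcal O(\omega^3)\big)|\hat v_1|+\frac{(1+\mu)p}{1-2\omega}.$$
The right side is negative when $|\hat v_1|\ge3$, so $|\hat v_1|\le3$ throughout.

It follows that $|v_n|\le2|\hat v_1|+Z\le6.5$ and
$$|v_n-v_{n-1}|\le\omega\sum_\ell|\ell|\,|\hat v_\ell|\le6.5\,\omega .$$
Together with $|\Phi_n^\pm|\le3$, this makes (9) strict. Hence (9), (11) and (12) hold for all time.

**Step 3: the lower bound.** Suppose that $\tau\ge\tau_0$ and $|\hat v_1|\le1/4$. By (12), $|v_n|\le1$ for all $n$, so $\hat F_1=p\hat v_1+\hat d_1$. By Lemma 4,
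$$\operatorname{Re}(\lambda_1+p/D_1)=p/2+\mathcal O(\omega^3)\ge p/3 .$$
Therefore
$$|\hat v_1|'\ge\frac p3|\hat v_1|-2\mu p .$$
Since $\mu\le1/100$, this is positive whenever $1/8\le|\hat v_1|\le1/4$. As $|\hat v_1|>1/8$ on $[0,\tau_0]$, it never falls below $1/8$. ∎

#### Proof of Theorem 5.2

Fix $\epsilon$ from Proposition A.1. In every game within $\epsilon_0$ of $\Gamma$, the critic is uniformly bounded (Section 3.2). Along its trajectory, the stage matrices therefore differ from those of $\Gamma$ by an amount that vanishes with $\epsilon_0$. For small $\epsilon_0$, every solution of (2) in such a game is an $\epsilon$-solution in $\Gamma$.

For Algorithm 1, put $t_0=0$ and $t_{k+1}-t_k=-\log(1-\alpha_k)$. On $[t_k,t_{k+1}]$, define
$$x(t)=a_k+e^{-(t-t_k)}(x_k-a_k).$$
Define $y$ in the same way, and interpolate $v$ linearly. This path passes through the iterates and satisfies $\dot x=a_k-x$ and $\dot y=b_k-y$. On each interval it moves by at most a game-dependent multiple of $\alpha_k$, and $\alpha_k/(t_{k+1}-t_k)=1+\mathcal O(\alpha_k)$. For small $\epsilon_0$, it too is an $\epsilon$-solution in $\Gamma$.

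The value of $\Gamma$ is constant on the ring, so its first Fourier coefficient is zero. By Proposition A.1, the critic stays at distance at least $1/8$ from that value. The value of a discounted game is continuous in its rewards and transitions. For small $\epsilon_0$, the critic therefore stays at distance at least $1/10$ from the value of the perturbed game. This proves (i) and (ii).

Finally, suppose that the strategies converged to the set of equilibria. Then $x_s^\top Q_s(v^*)y_s\to v_s^*$ for every $s$, so $\|f-v^*\|\le\gamma\|v-v^*\|+o(1)$. The critic is a weighted average of its initial value and the past values of $f$, and the weight of any initial segment tends to zero. Hence
$$\limsup\|v-v^*\|\le\gamma\limsup\|v-v^*\| .$$
This forces $v\to v^*$, which contradicts (i) or (ii). ∎
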